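# A short proof of the fast rates in global optimization of Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the fast convergence rates stated by Malherbe and Vayatis for the LIPO algorithm. The proof works with the i.i.d. sequence of all candidates, including the rejected ones. On every run, the number of evaluations in an annulus around the maximizer is at most a geometric waiting time of this sequence plus a packing number. Summing over the annuli gives the theorem, with better constants and without the factor $\ln n$. The original statement needs a small correction, which we supply: it can fail when the allowed error probability is below $2^{-n}$ and the bound is also within a factor $2^{1/d}$ of the trivial one. The same count gives the fast rates of the adaptive algorithm AdaLIPO, with no exception.

## 1. Introduction

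When each value of an objective function costs a simulation or the training of a model, an optimization method is judged by how many values it requests. A Lipschitz constant saves evaluations, since one poor value rules out a whole neighborhood. This idea goes back to Piyavskii (1972) and Shubert (1972). The LIPO algorithm of Malherbe and Vayatis (2017) is its most direct randomized form: it draws uniform candidates and evaluates those that have not been ruled out. Their main theorem states that the error of LIPO decays exponentially, or at a fast polynomial rate, according to how quickly the function falls off around its maximum.

Later work has produced practical variants (Serré et al., 2024), consistency in metric spaces (Lin and Lin, 2023) and worst-case rates for related acceptance rules (Fourati et al., 2025). For the fast rates we know of no proof besides the original one, which follows the evaluation points through nested stopping times and conditions on the success of all earlier stages.

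We ask (i) whether the law of the evaluation points can be left out of the argument, and (ii) whether the stated constants survive. Both answers are positive. The reason is that *a rejected candidate guarantees as good a best value as an accepted one*. The only random quantities to control are therefore hitting times of fixed balls by an i.i.d. sequence.

Section 2 fixes the setting and records two elementary lemmas. Section 3 treats LIPO and Section 4 treats AdaLIPO. The proofs are in the Appendix and rely on no result of the cited papers.

## 2. Setup and preliminary results

### 2.1 Setup and notations

**Setup.** The domain $\mathcal X\subset\mathbb R^d$ is compact and convex and has non-empty interior. We write $f\in\mathrm{Lip}(k)$ if $|f(x)-f(x')|\le k\|x-x'\|$ on $\mathcal X$, where the norm is Euclidean. Let $x^\star$ be a maximizer of $f$ and let $f^\star=f(x^\star)$. The error after evaluating $X_1,\dots,X_n$ is
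$$r_n=f^\star-\max_{i\le n}f(X_i).$$

**Notations.** We write $\mu$ for volume and set
$$B_\rho=\{x\in\mathcal X:\|x-x^\star\|\le\rho\},\qquad D=\max_{x\in\mathcal X}\|x-x^\star\|\le\operatorname{diam}(\mathcal X).$$
Thus $B_D=\mathcal X$, and the trivial bound $r_n\le kD$ always holds.

### 2.2 Preliminary results

The first lemma contains two standard volume comparisons. Part (i) is used by Zabinsky and Smith (1992).

**Lemma 1 (Volumes).** *Let $0<\rho\le R$. Then:*

*(i) $\mu(B_\rho)\ge(\rho/R)^d\mu(B_R)$;*

*(ii) a subset of $B_R$ whose points are more than $\rho$ apart has at most $(3R/\rho)^d$ elements.*

The second lemma replaces a union bound and is what removes the factor $\ln n$. It is a form of the fact that $e$ times a geometric mean of p-values is a p-value. See Vovk and Wang (2020), who credit Mattner, and Wang (2020) for weighted means.

**Lemma 2 (Dependent sums).** *Let $G_1,\dots,G_J$ be nonnegative random variables, not necessarily independent. Suppose that $\mathbb P(G_j>y)\le e^{-y/w_j}$ for all $y\ge0$, where $w_j>0$. Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
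$$\sum_jG_j<\ln(e/\delta)\sum_jw_j.$$

## 3. Optimization with fixed Lipschitz constant

Here $f\in\mathrm{Lip}(k)$ and $k$ is known.

### 3.1 The LIPO algorithm

We keep separate names for the candidates and the evaluation points.

> **1. Initialization.** Let the candidates $Y_1,Y_2,\dots$ be independent and uniform on $\mathcal X$. Accept and evaluate $X_1=Y_1$.
>
> **2. Iterations.** Inspect the other candidates in order. If $X_1,\dots,X_t$ have been evaluated, accept the current candidate $y$, and evaluate it as $X_{t+1}$, exactly when
> $$\min_{i\le t}\big(f(X_i)+k\|y-X_i\|\big)\ge\max_{i\le t}f(X_i).\tag{1}$$
>
> **3. Output.** After $n$ evaluations, return the best evaluated point.

The left side of (1) is at least $f(y)$, so a candidate at least as good as the best value is always accepted. In particular, the run almost surely reaches $n$ evaluations. The proof of the rates uses the rule only through the next lemma, which is deterministic.

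**Lemma 3 (One close candidate).** *Let $\rho>0$. Once a candidate in $B_\rho$ has been inspected, whether or not it was accepted:*

*(i) the best value is at least $f^\star-k\rho$;*

*(ii) the candidates accepted afterwards with value below $f^\star-2k\rho$ are more than $\rho$ apart.*

### 3.2 Convergence analysis

The assumption is that of Malherbe and Vayatis.

**Condition 1 (Decrease around the maximum).** *There are $\kappa\ge1$ and $c_\kappa>0$ such that $f^\star-f(x)\ge c_\kappa\|x-x^\star\|^\kappa$ for all $x\in\mathcal X$.*

Applied at a point farthest from $x^\star$, it gives $c_\kappa D^{\kappa-1}\le k$. Define
$$C=\Big(\frac{c_\kappa D^{\kappa-1}}{8k}\Big)^d,\qquad q=2^{d(\kappa-1)},\qquad
\varphi(z)=\begin{cases}2^{-z},&\kappa=1,\\[2pt] 2^{\kappa-1}\big(1+(q-1)z\big)^{-\frac{\kappa}{d(\kappa-1)}},&\kappa>1.\end{cases}$$
The function $\varphi$ decreases on $[0,\infty)$, and $\varphi(1)=1/2$. In this notation, the fast rates theorem of Malherbe and Vayatis (2017, Section 3.2) asserts that, with probability at least $1-\delta$,
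$$r_n\le k\operatorname{diam}(\mathcal X)\,\varphi(z_0),\qquad\text{where}\quad z_0=\frac{Cn}{\ln(n/\delta)+2(2\sqrt d)^d}.\tag{2}$$
We prove the following sharper version.

**Theorem 4 (Fast rates).** *Let $f\in\mathrm{Lip}(k)$ satisfy Condition 1. For $n\ge1$ and $\delta\in(0,1)$, set*
$$z=\frac{2^dCn}{\ln(e/\delta)+3^d}.$$
*Then, with probability at least $1-\delta$, LIPO satisfies*
$$r_n\le kD\times\begin{cases}\varphi(z),&z\ge1,\\[2pt] (1-\delta^{1/n})^{1/d},&z<1.\end{cases}$$

Comparing constants recovers the original form.

**Corollary 5 (Original bound).** *Under the same assumptions, (2) holds with probability at least $1-\delta$ whenever $z_0\ge2^{-d}$ or $\delta\ge2^{-n}$. It holds with that probability for all $n$ and $\delta$ if its right side is multiplied by $2^{1/d}$.*

The original theorem is stated for all $n$ and $\delta$. Its proof, however, needs at least one stage, which amounts to $z_0\ge1$. Corollary 5 covers a larger range, and some exception is unavoidable.

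**Proposition 6 (The exceptional case).** *Let $\mathcal X=[0,1]$, $f(x)=-x$ and $k=\kappa=c_\kappa=1$. For each fixed $n$ and all sufficiently small $\delta$, inequality (2) fails with probability greater than $\delta$. One instance is $n=1$, $\delta=10^{-3}$.*

### 3.3 Comparison with existing works

**Proofs.** We keep from Malherbe and Vayatis (2017) the dyadic annuli, the accuracy attached to each, and the pairing of a covering estimate with a hitting estimate. Bounding all visits to a layer by a packing number is how Bouttier et al. (2020) analyze the deterministic Piyavskii–Shubert algorithm. Reading an adaptive method inside an i.i.d. sequence is familiar from pure adaptive search, whose iterates are the records of pure random search (see Zabinsky and Smith, 1992).

The simplification here is to count each annulus once, over the whole run, against the candidates. No estimate then depends on the success of another. Table 1 lists what this removes.

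| Original proof | Present proof |
|---|---|
| Stochastic comparison with pure random search, referred to Malherbe and Vayatis (2016), and a conditional version of it at each stage | Lemma 3(i), which holds on every run |
| Recursively defined stopping times, bounded by induction | Not needed |
| Chain of events, each conditioned on the previous ones | Not needed |
| Grid of cubes, with tracking of the surviving cubes | Packing bound |

*Table 1: Ingredients of the two proofs.*

We also anchor the annuli at the target accuracy, so that nothing is lost in rounding. This matters for $\kappa>1$, where the last step of the original proof replaces $\sum_{l=1}^Mq^l$ by $(q^M-1)/(q-1)$, which is smaller by a factor $q$.

**Results.** For fixed $\delta$, Theorem 4 gives $r_n\le e^{-\Omega(n)}$ when $\kappa=1$ and $r_n=O(n^{-\kappa/(d(\kappa-1))})$ when $\kappa>1$. Bound (2) has $n/\ln n$ in place of $n$. The new orders match those known for DOO (Munos, 2014) and for the Piyavskii–Shubert algorithm, which closes the logarithmic gap noted by Bouttier et al. (2020).

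## 4. Optimization with unknown Lipschitz constant

Now $f$ is Lipschitz and non-constant, and its constant is not given.

### 4.1 The adaptive algorithm

AdaLIPO takes a parameter $p\in(0,1)$ and a nondecreasing grid $(k_i)_{i\in\mathbb Z}$ of nonnegative numbers whose intervals $[k_i,k_{i+1}]$ cover $(0,\infty)$. Its estimate $\hat k$ starts at $0$. After each evaluation, $\hat k$ becomes the infimum of the grid values that bound all slopes between evaluated points.

The first step *explores*, that is, it evaluates a fresh uniform point. Each later step explores with probability $p$, independently. Otherwise it *exploits*: it inspects uniform candidates until one satisfies (1) with $\hat k$ in place of $k$, and evaluates that one.

### 4.2 Convergence analysis

Let $i^\star=\min\{i:f\in\mathrm{Lip}(k_i)\}$. For independent uniform points $X,X'$, let
$$\Gamma=\mathbb P\big(|f(X)-f(X')|>k_{i^\star-1}\|X-X'\|\big).$$
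Since $f$ is continuous and not in $\mathrm{Lip}(k_{i^\star-1})$, we have $\Gamma>0$.

**Theorem 7 (Adaptive fast rates).** *Let $f$ be Lipschitz and satisfy Condition 1. For $n\ge1$ and $\delta\in(0,1)$, define $C$ and $z_0$ with $k=k_{i^\star}$. Set $\lambda=\ln(4/\delta)$ and $g=\ln(\delta/4)/\ln(1-\Gamma)$, with $g=0$ if $\Gamma=1$. Then, with probability at least $1-\delta$, AdaLIPO satisfies*
$$r_n\le k_{i^\star}D\,\exp\Big(\frac{g+\lambda}{p}\Big)\,\varphi\Big(\frac{1-p}{2}\,z_0\Big).$$

### 4.3 Comparison with previous works

The bound of Malherbe and Vayatis (2017, Section 4.2) has the same last factor. It has $\operatorname{diam}(\mathcal X)$ in place of $D$, the larger exponent $2g/p+7\lambda/(p(1-p)^2)$, and an extra factor $2$ when $\kappa>1$. Theorem 7 therefore implies it for every $n$ and $\delta$.

## 5. Conclusion

The fast rates of LIPO follow from one count: each annulus costs a geometric waiting time plus a packing number. The waiting times depend only on the i.i.d. candidates, so the count needs no conditioning and carries over to AdaLIPO.

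## Appendix A. Preliminary results

**Proof of Lemma 1.** (i) By convexity, the homothety with center $x^\star$ and ratio $\rho/R$ maps $B_R$ into $B_\rho$.

(ii) The Euclidean balls of radius $\rho/2$ around the points are disjoint and lie in a ball of radius $3R/2$. Compare volumes. $\square$

**Proof of Lemma 2.** Put $W=\sum_jw_j$, $t=\ln(1/\delta)$ and $Z=\sum_j(G_j-tw_j)_+$. Then
$$\mathbb EZ\le\sum_j\int_{tw_j}^\infty e^{-y/w_j}\,dy=\delta W.$$
By Markov's inequality, $Z<W$ with probability at least $1-\delta$. In that case $\sum_jG_j\le tW+Z<(t+1)W$. $\square$

## Appendix B. Proofs of Section 3

**Proof of Lemma 3.** (i) A candidate $y$ is either evaluated, or rejected and hence worse than the best value. Either way, the best value is then at least $f(y)$. For $y\in B_\rho$ we have $f(y)\ge f^\star-k\rho$.

(ii) Let $x$ and $x'$ be two such candidates, with $x$ accepted first. Rule (1) for $x'$ and part (i) give $k\|x'-x\|\ge f^\star-k\rho-f(x)>k\rho$. $\square$

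**Proof of Theorem 4.** Suppose first that $z\ge1$.

*The annuli.* Let $M\ge1$ be the real number with $(q^M-1)/(q-1)=z$, or $M=z$ if $\kappa=1$. In both cases $\varphi(z)=2^{\kappa-1-\kappa M}$. For $j=1,\dots,J=\lfloor M\rfloor$, set
$$u_j=2^{j-M}D,\qquad \rho_j=\frac{c_\kappa u_j^\kappa}{2k},\qquad w_j=\Big(\frac{2u_j}{\rho_j}\Big)^d=\frac{q^{M-j}}{2^dC}.$$
Since $u_j\le D$ and $c_\kappa D^{\kappa-1}\le k$, we have $\rho_j\le u_j/2$ and
$$k\rho_1=c_\kappa D^\kappa\varphi(z)\le kD\,\varphi(z).$$
Summing the geometric series gives $W:=\sum_jw_j\le z/(2^dC)$. Since $2u_J>D$, the ball $B_{2u_1}$ and the annuli $B_{2u_j}\setminus B_{u_j}$, $2\le j\le J$, partition $\mathcal X$.

*The count.* Let $G_j$ be the number of candidates that fall in $B_{2u_j}$ before the first candidate in $B_{\rho_j}$.

For $j\ge2$, the annulus $B_{2u_j}\setminus B_{u_j}$ receives at most $G_j$ evaluations up to that candidate. On this annulus $f<f^\star-2k\rho_j$ by Condition 1. By Lemmas 3(ii) and 1(ii), it therefore receives at most $3^dw_j$ evaluations afterwards.

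If $r_n>k\rho_1$, then by Lemma 3(i) the points $X_1,\dots,X_n$ all precede the first candidate in $B_{\rho_1}$, so at most $G_1$ of them lie in $B_{2u_1}$. Hence
$$r_n>k\rho_1\quad\Longrightarrow\quad n\le\sum_jG_j+3^dW.\tag{3}$$

*The probability.* The candidates falling in $B_{2u_j}$ are independent and uniform on that set. By Lemma 1(i), each lies in $B_{\rho_j}$ with probability at least $1/w_j$. So $\mathbb P(G_j>y)\le(1-1/w_j)^{\lfloor y\rfloor+1}\le e^{-y/w_j}$. By Lemma 2, with probability at least $1-\delta$,
$$\sum_jG_j+3^dW<\big(\ln(e/\delta)+3^d\big)W\le n.\tag{4}$$
On this event, (3) forces $r_n\le k\rho_1\le kD\,\varphi(z)$.

If instead $z<1$, let $\theta=(1-\delta^{1/n})^{1/d}$. By Lemma 1(i), the first $n$ candidates all miss $B_{\theta D}$ with probability at most $(1-\theta^d)^n=\delta$. They have all been inspected once $X_n$ is evaluated, so outside this event Lemma 3(i) gives $r_n\le k\theta D$. $\square$

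**Proof of Corollary 5.** We have $1+3^d\le2(2\sqrt d)^d$: this reads $4\le4$ and $10\le16$ for $d=1,2$, and $2\sqrt d\ge3$ for $d\ge3$. Hence $z\ge2^dz_0$. If $z\ge1$, and in particular if $z_0\ge2^{-d}$, Theorem 4 gives (2) because $\varphi$ decreases.

If $z<1$, then $z_0<2^{-d}$. Convexity of $s\mapsto2^{ds}$ (for $\kappa=1$) or of $s\mapsto s^{\kappa/(\kappa-1)}$ (for $\kappa>1$) gives
$$\varphi(z_0)^{-d}\le q^{-1}\big(1-z_0+z_02^{d\kappa}\big)\le1+2^dz_0\le2.$$
The right side of (2) is then at least $2^{-1/d}kD$. When $\delta\ge2^{-n}$, this is at least the bound of Theorem 4. For any $\delta$, multiplying it by $2^{1/d}$ gives at least $kD\ge r_n$. $\square$

**Proof of Proposition 6.** Here (2) reads $r_n\le2^{-z_0}$ with $z_0=n/(8\ln(n/\delta)+32)$. If $Y_1>\dots>Y_n>2^{-z_0}$, each of these candidates improves on the previous ones and is accepted, so (2) fails. This event has probability $(1-2^{-z_0})^n/n!$. As $\delta\to0$, that is of order $(\ln(1/\delta))^{-n}$, so it eventually exceeds $\delta$. For $n=1$ and $\delta=10^{-3}$, it exceeds $0.007$. $\square$

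## Appendix C. Proofs of Section 4

**Proof of Theorem 7.** Write $k=k_{i^\star}$ and let the algorithm run indefinitely. Let the exploitation steps with $\hat k=k$ read their candidates from a dedicated i.i.d. uniform sequence. This does not change the law of the algorithm.

Lemma 3 remains true for this sequence, with the same proof, although other points are evaluated in between. So does the count (3), applied to the accepted candidates of the sequence. The event (4) depends on the sequence alone. Thus the case $z\ge1$ of Theorem 4 applies to these steps, and it remains to count them.

*Step 1: counting the steps.* A sum $S$ of independent Bernoulli variables satisfies $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$. Markov's inequality then gives $\mathbb P(S\le\mathbb ES/2-\lambda)\le e^{-\lambda}=\delta/4$.

Put $h=\lfloor g\rfloor+1$, so that $(1-\Gamma)^h\le\delta/4$, and put $t=\lceil(4h+2\lambda)/p\rceil$. Each of the following events has probability at least $1-\delta/4$:

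- the first $t$ steps contain at least $2h$ explorations;
- one of the $h$ consecutive disjoint pairs formed by the first $2h$ exploration points has slope above $k_{i^\star-1}$;
- the first $n$ steps contain at least $(1-p)(n-1)/2-\lambda$ exploitations.

When all three occur, $\hat k=k$ at every step after $t$. At most $t-1$ exploitations come earlier. So, among the first $n$ steps, at least
$$m=\max\{0,\lceil(1-p)n/2-\lambda-t\rceil\}$$
are exploitations with $\hat k=k$.

*Step 2: applying Theorem 4.* Let $z'=2^dCm/(\ln(4e/\delta)+3^d)$ and $y=\max(z',1)$. If $z'\ge1$, apply Theorem 4 with $m$ and $\delta/4$. Otherwise use $r_n\le kD=2kD\,\varphi(1)$. A union bound shows that, with probability at least $1-\delta$,
$$r_n\le2kD\,\varphi(y).$$

*Step 3: the constants.* Let $L=\ln(n/\delta)+2(2\sqrt d)^d\ge4$ and $z_1=(1-p)z_0/2$. Since $\ln(4e/\delta)+3^d\le L+\ln4\le2L$ and $C/L\le1/32$,
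$$y\ge Cm/L\ge z_1-(\lambda+t)/32.$$
On $[1,\infty)$ we have $-(\ln\varphi)'\le2$. This is clear for $\kappa=1$. For $\kappa>1$, the bound $1-1/q\le\min(1,\ln q)$ gives
$$-(\ln\varphi)'\le\frac{\kappa(1-1/q)}{d(\kappa-1)}=\frac{1-1/q}{d}+\frac{1-1/q}{d(\kappa-1)}\le1+\ln2.$$
As $y\ge1$ and $\varphi$ decreases, it follows that $\varphi(y)\le e^{(\lambda+t)/16}\varphi(z_1)$.

Finally, $\lambda\ge\ln4>1$ gives $\lambda+t\le(4g+8\lambda)/p$ and $2\le e^{\lambda/2}$. Therefore $2e^{(\lambda+t)/16}\le e^{(g+\lambda)/p}$, which proves the theorem. $\square$
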